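\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{How much inner conditional sampling is needed to estimate nested expectations at the Monte Carlo rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hironaka and Goda estimate a nested expectation with a $K$-dimensional outer variable from $N$ joint samples alone, with mean squared error $O(N^{-1/K}(\log N)^2)$, and ask whether this curse of dimensionality can be overcome. We determine how much inner conditional sampling it takes. An estimator may add $n$ conditional draws, taken adaptively at no more than $m$ outer points. For $K\geq 3$, under the hypotheses of their theorem with monotone marginal transformations, the minimax mean squared error, in the worst case over the outer function and the inner dimension, is of exact order
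\[
\frac1N+\frac{N^{-4/(K+2)}}{1+\min\{m,\,nN^{-2/(K+2)}\}}.
\]
The Monte Carlo rate is therefore attainable if and only if $m\gtrsim N^{(K-2)/(K+2)}$ and $n\gtrsim N^{K/(K+2)}$. We prove the corresponding law for Lipschitz outer functions with a H\"older gradient and, up to logarithms, for merely Lipschitz ones. For the expected value of sample information in the same model, the thresholds are $m\approx N^{K/(K+2)}$ and $n\approx N$, up to logarithms. All bounds concern the number of samples, not running time.
\end{abstract}

\noindent{\small\textbf{Keywords:} nested expectations, minimax lower bounds, conditional sampling, multilevel Monte Carlo, value of information analysis}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 62C20, 62G08, 90B50}

\section{Introduction}

\subsection{Overview}
A nested expectation is the mean of a nonlinear function of a conditional mean. It can be estimated from two kinds of data. Joint samples of the inner and outer variables are usually cheap, since each is one forward run of a model. Samples of the inner variable given the outer one are often expensive. In value of information analysis they are posterior samples, and every new outer point poses a new posterior computation. Hironaka and Goda \cite{HG} dispense with the second kind altogether. The error bound for their sparse grid estimator deteriorates with the outer dimension $K$, and they leave open whether this can be avoided. Multilevel Monte Carlo has no such dependence, but all of its inner samples are conditional.

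In this paper we determine the trade-off between the two kinds of data in the model of \cite{HG}. For $K\geq3$ and the outer functions considered there, the answer has three regimes. With fewer than $N^{2/(K+2)}$ conditional draws, the minimax mean squared error (MSE) stays of order $N^{-4/(K+2)}$, however the draws are placed. Beyond that number, and given enough conditioning points, the two budgets multiply: the MSE is of order $N^{-2/(K+2)}n^{-1}$. At $n\asymp N^{K/(K+2)}$ it reaches the Monte Carlo rate $1/N$. Thus the curse of dimensionality cannot be removed without conditional sampling, but it disappears when a vanishing fraction $N^{-2/(K+2)}$ of the samples is conditional. Section~\ref{sec:method} describes an estimator that attains these rates. Section~\ref{sec:theory} analyzes it and proves lower bounds for all adaptive estimators. Section~\ref{sec:appl} treats sampling costs and the expected value of sample information (EVSI).

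\subsection{Related Works}
Estimators built on joint samples include regression \cite{Strong}, kernel smoothing \cite{Hong} and post-stratification \cite{HG0,HG}. Under smoothness and density assumptions, kernel smoothing has MSE of order $N^{-\min\{1,4/(K+2)\}}$ \cite{Hong}. Higher smoothness permits faster rates \cite{WWZ,CNB}, and Chen \cite{Chen} lists minimax lower bounds for nested expectations as an open problem. Without conditional draws, our problem is close to estimating a nonsmooth integral functional of a regression function \cite{LNS,CaiLow,HJM}. The exponent at that endpoint is the one familiar from those works, and we do not regard it as our contribution.

At the other endpoint, multilevel methods reach or nearly reach the Monte Carlo rate by conditional sampling \cite{Giles,GG,HGGT}. Lower bounds for adaptive conditional sampling appear in \cite{LV,WBHJT,Nguyen}. There the outer variable is an unstructured label, so a sample at one outer point says nothing about the conditional mean at a neighboring one.

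Combinations have also been proposed. The moment matching method of Heath et al.\ \cite{Heath} adds a few posterior simulations to a large prior sample, and Belomestny et al.\ \cite{BHU} use regression to reduce the variance of inner simulations. Approximating an integrand and sampling only the remainder is a classical idea of Bakhvalov; see \cite{Novak}. We know of no earlier minimax bound for nested expectations that treats joint and conditional samples as separate resources.

\subsection{Problem Setting}
A problem $\rho$ consists of a law $\mu$ for $Y\in\R^K$ and a kernel $(\rho_y)_{y\in\R^K}$ giving the law of $X\in\R^J$ when $Y=y$. With $g(y)=\int x\,\rho_y(dx)$, the target is
\[
I=\int f(g(y))\,\mu(dy).
\]
Norms are Euclidean, and the variance of a vector is the trace of its covariance matrix. Let $\mathcal P_J$ be the class of problems satisfying the following conditions.
\begin{enumerate}
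\item[(A1)] Every $\rho_y$ has variance at most $1$.
\item[(A2)] There are nondecreasing functions $\T_k:\R\to[0,1]$ such that any $\rho_y$ and $\rho_{y'}$ have a coupling with $\|X-X'\|\leq\|\T(y)-\T(y')\|$ almost surely, where $\T(y)=(\T_1(y_1),\dots,\T_K(y_K))$.
\end{enumerate}
The law $\mu$ is arbitrary, and neither $\mu$ nor $\T$ is known. For $1\leq s\leq 2$, let $\mathcal F_{s,J}$ consist of the $1$-Lipschitz functions $f:\R^J\to\R$ which, if $s>1$, are differentiable with
\[
\|\nabla f(x)-\nabla f(x')\|\leq\|x-x'\|^{s-1}.
\]
For $s=2$ these are the hypotheses of \cite[Theorem~1]{HG} with the constants normalized to one, since the second-difference condition there is equivalent to a Lipschitz gradient. Monotonicity of $\T_k$ is not written in that theorem, but the proof of \cite[Lemma~1]{HG} uses it. The maximum function in EVSI belongs to $\mathcal F_{1,J}$.

An \emph{estimator with budget $(N,m,n)$} knows $f$ and receives $N$ i.i.d.\ joint samples. It then makes at most $n$ queries. Each query names a point $y\in\R^K$, which may depend on all earlier data and on independent randomness, and returns a fresh draw from $\rho_y$. At most $m$ distinct points may be named. We study the minimax risks
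\[
R_f(N,m,n)=\inf_{\hat I}\sup_{\rho\in\mathcal P_J}\E(\hat I-I)^2,\qquad
R_s(N,m,n)=\sup_{J\geq1}\sup_{f\in\mathcal F_{s,J}}R_f(N,m,n).
\]
Throughout we assume
\begin{equation}\label{eq:range}
K\geq2,\qquad 1\leq s\leq 2,\qquad (K,s)\neq(2,2),
\end{equation}
so that $2s<K+2$, and we write
\[
\delta=N^{-1/(K+2)},\qquad q=\min\{m,n\delta^2\}.
\]
Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$ and $s$. In particular they do not depend on $J$.

\section{Proposed Method}\label{sec:method}

The method first builds a proxy for $g$ from joint samples and then corrects it with conditional draws. For convenience it uses five independent batches of $N$ joint samples. Replacing $N$ by $\lfloor N/5\rfloor$ affects only constants. Ties are broken by a fixed rule.

\begin{algorithm}[proxy]\label{alg:proxy}
Put $b=\sqrt K$, $B=1+b$, $S=1+4B^2$ and $\Gamma=3b+7$. Let $\bar X$ be the mean of the inner variables in the first batch, and $\mathcal B$ the closed ball with center $\bar X$ and radius $B$. Let $\mathcal S_k$ be the set of values of $Y_k$ in the second batch. Let $\mathrm{pr}_k(t)$ be the largest element of $\mathcal S_k$ not exceeding $t$, or $\min\mathcal S_k$ if there is none. For $j=1,\dots,j_*=\lceil\log_2(1/\delta)\rceil$, set $a=2^{-j}$ and proceed as follows.
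\begin{enumerate}
\item Each choice of nondecreasing maps $\omega_k:\mathcal S_k\to\{0,\dots,2^j\}$, $1\leq k\leq K$, divides $\R^K$ into strata according to the vector $(\omega_k(\mathrm{pr}_k(y_k)))_k$. Define a function on each stratum as the projection onto $\mathcal B$ of the second-batch mean of $X$ in that stratum, or as $\bar X$ if the stratum contains no sample. Let $\mathcal U_j$ be the set of these functions.
\item Let $\psi$ be truncation to $[-S/a,S/a]$. For $u,v\in\mathcal U_j$, put $A_{uv}=\{y:\|v(y)-u(y)\|>(2b+6)a\}$ and
\[
Z_{uv}(x,y)=\psi\left(\left\langle x-u(y),\frac{v(y)-u(y)}{\|v(y)-u(y)\|}\right\rangle\right)-(b+3)a\quad\text{if }y\in A_{uv},
\]
with $Z_{uv}=0$ otherwise. Let $\hat u_j$ minimize $\max_{v\in\mathcal U_j}P_NZ_{uv}$ over $u\in\mathcal U_j$, where $P_N$ is the average over the third batch.
\end{enumerate}
Set $\hat u_0=\bar X$. Return $\hat g(y)=\hat u_j(y)$, where $j\leq j_*$ is the largest index such that $\|\hat u_j(y)-\hat u_i(y)\|\leq2\Gamma2^{-i}$ for all $i\leq j$.
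\end{algorithm}

Put $G=\nabla f$ if $s>1$ and $G=0$ if $s=1$, and define
\[
\Psi(u,x)=f(u)+\langle G(u),x-u\rangle.
\]
By the \emph{median} of five vectors we mean the one that is the center of the smallest closed ball containing at least three of them.

\begin{algorithm}[estimator]\label{alg:main}
Put
\[
\gamma=\frac{1+s}{2},\qquad
\Sigma=\sum_{0\leq l\leq\log_2N}2^{-(s-1)l/2},\qquad
M=\frac{\min\{q,N\}}{18\Sigma},
\]
and let $M_l=\lfloor M2^{-\gamma l}\rfloor$ and $t_l=2^l\lceil\delta^{-2}\rceil$. Let $l_*$ be the largest $l\geq0$ with $M_l\geq1$, or $-1$ if there is none.

At an outer point $Y$, set $U_{-1}=\hat g(Y)$. For $l\geq0$, let $U_l$ be the median of five means of $t_l$ draws from $\rho_Y$, and let $V_l$ be one further such mean. All these draws are independent given $Y$. Put
\[
\Delta_l=\Psi(U_l,V_l)-\Psi(U_{l-1},V_l).
\]
Return
\begin{equation}\label{eq:est}
\hat I=\frac1N\sum_{i=1}^N\Psi(\hat g(Y^{(i)}),X^{(i)})+\sum_{l=0}^{l_*}\frac1{M_l}\sum_{i=1}^{M_l}\Delta_l^{(i)}.
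\end{equation}
The first sum uses the fourth batch. Each copy $\Delta_l^{(i)}$ uses its own outer point from the fifth batch and its own conditional draws.
\end{algorithm}

The proxy has accuracy $\delta$. The first sum in \eqref{eq:est} removes the linear part of its error, as usual for integral functionals \cite{BM}, and leaves a remainder of size $\delta^s$. Observing this remainder at one outer point takes about $\delta^{-2}$ draws. The budget thus pays for about $q$ observations of it, which reduce the error to $\delta^s/\sqrt q$. The higher levels remove the inner sampling bias in the manner of \cite{Giles}. The medians, which go back to \cite{NY}, are used because only a variance is assumed. Algorithm~\ref{alg:proxy} combines selection by pairwise tests \cite{Birge} with Lepski's rule \cite{Lepski}.

\begin{remark}
Algorithm~\ref{alg:proxy} searches over superpolynomially many stratifications and is not meant for computation. If $\T$ is known, the search can be skipped by taking $\omega_k=\lfloor2^j\T_k\rfloor$, and the proof below still applies. Unlike the estimator of \cite{HG}, ours also evaluates $\nabla f$ when $s>1$.
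\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. For all sufficiently large $N$ and all integers $m,n\geq0$, if $1<s\leq2$ then
\[
R_s(N,m,n)\asymp\frac1N+\frac{\delta^{2s}}{1+\min\{m,n\delta^2\}},\qquad\delta=N^{-1/(K+2)}.
\]
If $s=1$, the same lower bound holds, and the upper bound holds with the second term multiplied by $(\log N)^2$. The lower bounds need only inner dimensions $J=O(\log N)$.
\end{theorem}

The hard outer function in Theorem~\ref{thm:main} depends on $N$. Up to logarithms, one scalar function is just as hard. Let
\[
f_s(x)=\int_0^{x_+}\min\{z,1\}^{s-1}\,dz,\qquad x_+=\max\{x,0\}.
\]
Then $f_s\in\mathcal F_{s,1}$, $f_s(x)=x_+^s/s$ for $x\leq1$, and $f_1(x)=x_+$.

\begin{theorem}\label{thm:scalar}
Assume \eqref{eq:range}. For all sufficiently large $N$ and all integers $m,n\geq0$,
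\[
R_{f_s}(N,m,n)\gtrsim\frac1N+\frac{1}{(\log N)^{2s}}\cdot\frac{\delta^{2s}}{1+\min\{m,n\delta^2\}}.
\]
\end{theorem}

\begin{remark}
For $1<s\leq2$, Theorem~\ref{thm:main} shows that a sequence of budgets gives $R_s=O(1/N)$ if and only if
\[
m\gtrsim N^{1-2s/(K+2)}\quad\text{and}\quad n\gtrsim N^{1-2(s-1)/(K+2)}.
\]
Taking $s=2$ and $m=n=0$ shows that, for $K\geq3$, the bound of \cite{HG} can be improved to $N^{-4/(K+2)}$ and, uniformly in $J$, no further.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:main} conditions only on fresh samples of $Y$ and fixes all sample sizes in advance. Adaptive queries therefore gain at most a constant factor when $s>1$. Moreover, when the second term of either lower bound exceeds a sufficiently large multiple of $1/N$, it is proved with $Y$ uniform on $[0,1]^K$, with $\T$ the identity on that cube, and with Gaussian noise of known covariance.
\end{remark}

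We prepare two lemmas. The first bounds the error of the proxy in the loss
\[
\Lambda(x)=\min\{\|x\|^2,\|x\|^{2s}\}.
\]
A bound on the mean square would not suffice for our argument, because the variance of the remainder involves the power $2s$.

\begin{lemma}\label{lem:proxy}
For every $\rho\in\mathcal P_J$, Algorithm~\ref{alg:proxy} satisfies $\E\int\Lambda(\hat g-g)\,d\mu\leq C\delta^{2s}$.
\end{lemma}

\begin{proof}
By (A2), $\|g(y)-g(y')\|\leq\|\T(y)-\T(y')\|\leq b$. Hence $\|g(y)-\E X\|\leq b$ and $\E\|X-\E X\|^2\leq1+K$. If $\|\bar X-\E X\|>1$, then $\|\hat g-g\|\leq2B\|\bar X-\E X\|$, because $\hat g$ takes values in $\mathcal B$. This event contributes at most $C/N\leq C\delta^{2s}$. From now on we condition on a first batch with $\|\bar X-\E X\|\leq1$, so that $g$ also takes values in $\mathcal B$. Fix $j$ and $a=2^{-j}$.

\medskip\noindent\underline{A good candidate:}
Let $\tau_k=\lfloor2^j\T_k\rfloor$ and $\tau(y)=(\tau_k(y_k))_k$. The map $\tau$ has at most $(2^j+1)^K$ level sets, and $g$ varies by at most $ba$ on each. Let $u^*\in\mathcal U_j$ be the candidate with $\omega_k=\tau_k|_{\mathcal S_k}$, and put $\xi=(\|u^*-g\|-ba)_+\leq2B$. We claim that
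\begin{equation}\label{eq:xi}
\E\,\Xi\leq Ca^{-K}/N,\qquad\text{where }\Xi=\int\xi^2\,d\mu.
\end{equation}

Let $Y\sim\mu$ be independent of the second batch. If $\tau_k(\mathrm{pr}_k(Y_k))\neq\tau_k(Y_k)$, then $Y_k$ is strictly smaller than every sampled value in its level set of $\tau_k$. At most $2^j+1$ of the $N+1$ exchangeable values can be strict minima of their level sets. Such a mismatch therefore occurs for some $k$ with probability at most $K(2^j+1)/(N+1)$.

Suppose there is no mismatch, and let $\nu$ be the number of sampled points in the level set of $\tau$ containing $Y$. If $\nu\geq1$, then $\xi(Y)$ is at most the norm of the mean of the $\nu$ vectors $X^{(i)}-g(Y^{(i)})$ in that set. So, given all outer variables, the mean of $\xi(Y)^2$ is at most $1/\nu$ by (A1). For every $\nu\geq0$ it is thus at most $4B^2/(\nu+1)$. The sum of the reciprocal occupancies over all $N+1$ points is the number of occupied level sets. Exchangeability then gives $\E(\nu+1)^{-1}\leq(2^j+1)^K/(N+1)$, which proves \eqref{eq:xi}.

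\medskip\noindent\underline{The selected candidate:}
Condition also on the second batch, and let $P$ denote expectation over a fresh joint sample. Each $\omega_k$ is determined by $2^j$ counts, so $|\mathcal U_j|\leq(N+1)^{K2^j}$. Every candidate satisfies $\E[\|X-u(Y)\|^2\mid Y]\leq S$. Truncation by $\psi$ therefore changes the conditional mean of the inner product in $Z_{uv}$ by at most $a$.

It follows that $\E[Z_{u^*v}\mid Y]\leq\xi(Y)-2a$ on $A_{u^*v}$. On $A_{uu^*}$ we have
\[
\E[Z_{uu^*}\mid Y]\geq\|u^*-u\|-\|g-u^*\|-(b+4)a\geq2a-\xi(Y).
\]
Since $\xi\leq a+\xi^2/(4a)$, for all candidates $u,v$ we obtain
\begin{equation}\label{eq:means}
PZ_{u^*v}\leq\frac{\Xi}{4a}-a\mu(A_{u^*v}),\qquad
PZ_{uu^*}\geq a\mu(A_{uu^*})-\frac{\Xi}{4a}.
\end{equation}

Next, $|Z_{uv}|\leq C/a$ and $PZ_{uv}^2\leq C\mu(A_{uv})$. Take $\lambda=ca$ with $c$ small. The inequality $e^x\leq1+x+x^2$ for $|x|\leq1$ gives
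\[
P\exp\{\pm\lambda(Z_{uv}-PZ_{uv})\}\leq\exp\{\lambda a\mu(A_{uv})/2\}.
\]
Consequently
\[
W=\max_{u,v\in\mathcal U_j}\left\{|P_NZ_{uv}-PZ_{uv}|-\frac a2\mu(A_{uv})\right\}
\]
satisfies $\E e^{\lambda NW}\leq2|\mathcal U_j|^2$, and Jensen's inequality gives $\E W\leq C(\log N)/(a^2N)$. By \eqref{eq:means} and the definition of $\hat u_j$,
\[
\frac a2\mu(A_{\hat u_ju^*})-\frac{\Xi}{4a}-W\leq P_NZ_{\hat u_ju^*}\leq\max_vP_NZ_{u^*v}\leq\frac{\Xi}{4a}+W.
\]
Thus $\mu(A_{\hat u_ju^*})\leq\Xi/a^2+4W/a$. Also $\mu(\xi>a)\leq\Xi/a^2$. Outside these two sets, $\|\hat u_j-g\|\leq\Gamma a$. Together with \eqref{eq:xi}, this yields
\begin{equation}\label{eq:tail}
\E\,\mu\left(\|\hat u_j-g\|>\Gamma2^{-j}\right)\leq\frac CN\left(2^{(K+2)j}+2^{3j}\log N\right).
\end{equation}

\medskip\noindent\underline{Combining the scales:}
Suppose $\|\hat u_i(y)-g(y)\|\leq\Gamma2^{-i}$ for all $i\leq j$, which always holds for $j=0$. Then $j$ satisfies the condition in the last step of the algorithm. The selected index is therefore at least $j$, and $\|\hat g(y)-g(y)\|\leq3\Gamma2^{-j}$. Splitting according to the first index at which the supposition fails, we obtain from \eqref{eq:tail}
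\[
\E\int\|\hat g-g\|^{2s}\,d\mu\leq C\delta^{2s}+\frac CN\sum_{j=1}^{j_*}\left(2^{(K+2-2s)j}+2^{(3-2s)j}\log N\right).
\]
As $K+2>2s$, the first terms of the sum contribute $O(\delta^{2s})$. The second terms contribute at most $C\delta^{2s}(\log N)^2\max\{\delta^{K+2-2s},\delta^{K-1}\}$, which is $O(\delta^{2s})$ by \eqref{eq:range}.
\end{proof}

The second lemma contains the lower bound argument. Put
\[
L=\lceil1/\delta\rceil,\qquad h=\frac1{8L},\qquad t=3L^2,\qquad
\varphi(z)=2\operatorname{dist}(z,\R^K\setminus[0,1]^K).
\]
Note that $h\asymp\delta$, $th^2\leq1/16$ and $0\leq\varphi\leq1$. We write $\mathsf D_\theta$ for the unit mass at $\theta$.

\begin{lemma}\label{lem:lower}
Let $f\in\mathcal F_{s,J}$ with $f(0)=0$, and put $F(\theta)=\int_{[0,1]^K}f(\varphi(z)\theta)\,dz$. Let $\sigma$ be a finitely supported signed measure on $\{\theta\in\R^J:\|\theta\|\leq h\}$, with total variation $1$ and $\sigma(\R^J)=0$. Suppose that $|F|\leq h^s$ on its support and that, for some $\kappa>0$,
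\begin{equation}\label{eq:sigma}
\iint e^{tJ\langle\theta,\theta'\rangle}\,\sigma(d\theta)\sigma(d\theta')\leq L^{-K},\qquad\int F\,d\sigma\geq\kappa h^s.
\end{equation}
Put $x=\kappa h^s/(64\sqrt{1+q})$. If $N\geq N_0(K)$ and $x^2\geq16/N$, then $R_f(N,m,n)\geq x^2/4$.
\end{lemma}

\begin{proof}
Index the $L^K$ grid cells of $[0,1]^K$ by $\mathbf c\in\{0,\dots,L-1\}^K$. Given vectors $\theta_{\mathbf c}$ of norm at most $h$, let $\mu$ be uniform on the cube and put
\[
g(y)=\sum_{\mathbf c}\theta_{\mathbf c}\,\varphi(Ly-\mathbf c),\qquad\rho_y=\mathrm N(g(y),J^{-1}\mathrm{Id}).
\]
The function $g$ is $2Lh$-Lipschitz and vanishes outside the open cube. Coupling by common noise shows that this problem lies in $\mathcal P_J$, with $\T_k(z)=\min\{z_+,1\}$. Its target is $I=L^{-K}\sum_{\mathbf c}F(\theta_{\mathbf c})$.

\medskip\noindent\underline{A more informative experiment:}
Consider an observer who receives $t$ independent \emph{free observations} from $\mathrm N(\theta_{\mathbf c},J^{-1}\mathrm{Id})$ in every cell. The observer may then adaptively \emph{open} at most $q$ cells, learning $\theta_{\mathbf c}$ exactly in each. We show that this observer can simulate any estimator with budget $(N,m,n)$, except on an event of small probability.

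A free observation can be converted into a draw from $\rho_y$ for any $y$ in its cell. To do so, multiply it by $w=\varphi(Ly-\mathbf c)$ and add independent noise with covariance $(1-w^2)J^{-1}\mathrm{Id}$. Queries outside the cube return pure noise.

The observer generates the $N$ outer points and reserves $2L^2$ free observations per cell for the joint samples. The expected number of points in a cell is $NL^{-K}\leq L^2$. By Chernoff's bound, some reserve is insufficient with probability at most $L^Ke^{-L^2/3}$. This is at most $1/16$ for $N\geq N_0(K)$, and the event does not depend on the $\theta_{\mathbf c}$.

The remaining $L^2$ free observations answer the first $L^2$ queries in the cell. If a further query falls there, the observer opens the cell and generates all later answers directly. At most $\min\{m,n/L^2\}\leq q$ cells are opened. So each estimator $\hat I$ yields an estimator $\tilde I$ in the new experiment such that, for every choice of the $\theta_{\mathbf c}$,
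\begin{equation}\label{eq:simulate}
\Pr(|\tilde I-I|\geq x)\leq\Pr(|\hat I-I|\geq x)+1/16.
\end{equation}

\medskip\noindent\underline{Two close priors:}
Let $\eta=1/(8\sqrt{1+q})$. Draw the $\theta_{\mathbf c}$ independently from one of
\[
\pi_0=\tfrac12(\mathsf D_0+|\sigma|),\qquad\pi_1=\pi_0+\tfrac\eta2\sigma.
\]
Then $d\pi_1/d\pi_0=1+\eta\phi$ with $|\phi|\leq1$. Let $p_\theta$ be the density of the free observations in one cell, and $\bar p_i=\int p_\theta\,\pi_i(d\theta)$. We have $\bar p_0\geq p_0/2$ and $\int p_\theta p_{\theta'}/p_0=e^{tJ\langle\theta,\theta'\rangle}$. Hence, by \eqref{eq:sigma},
\[
\mathrm{KL}(\bar p_1\|\bar p_0)\leq\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0}\leq\frac{\eta^2}2L^{-K}.
\]
All free observations together thus contribute at most $\eta^2/2$ to the Kullback--Leibler divergence.

Given the free observations, the $\theta_{\mathbf c}$ remain independent under either prior. The next cell to be opened is a function of the past and of independent randomness. Its value therefore has, given the past, the posterior law determined by that cell's free observations. The ratio of the two posteriors is $(1+\eta\phi)/(1+\eta\bar\phi)$, where $\bar\phi$ is the posterior mean of $\phi$ under $\pi_0$. Their $\chi^2$-divergence is at most $\eta^2/(1-\eta)^2\leq4\eta^2$.

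By the chain rule, the divergence between the two laws of the whole transcript is at most $\eta^2(1/2+4q)\leq1/16$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$.

\medskip\noindent\underline{Separation of the targets:}
The two prior means of $I$ differ by at least $\eta\kappa h^s/2=4x$. Under either prior, the variance of $I$ is at most
\[
h^{2s}L^{-K}\leq\delta^{2s+K}\leq1/N\leq x^2/16.
\]
So $I$ is at distance less than $x$ from its prior mean with probability at least $15/16$. The test that picks the prior mean nearer to $\tilde I$ is correct whenever this happens and $|\tilde I-I|<x$. Under one of the priors, therefore, $\Pr(|\tilde I-I|\geq x)\geq3/8-1/16$. By \eqref{eq:simulate}, some problem in the family has $\Pr(|\hat I-I|\geq x)\geq1/4$.
\end{proof}

We now prove the theorems, beginning with the scalar lower bound. It uses the moment matching method of \cite{LNS,CaiLow}.

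\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Take $\rho_y=\mathrm N(\min\{(y_1)_+,1\},1)$. Let $\mu$ be supported on the origin and the first unit vector, with mass $1/2$ or $1/2+1/(8\sqrt N)$ at the latter. The kernel is the same in both cases, so queries add no information. The divergence between the two experiments is at most $1/16$, and the targets differ by $1/(8s\sqrt N)$. Hence
\begin{equation}\label{eq:parametric}
R_{f_s}(N,m,n)\geq c/N.
\end{equation}

Let $d=\lceil K\log L\rceil$. Let $E_d$ be the error of the best uniform approximation $p(z)=\sum_{i\leq d}p_iz^i$ to $z_+^s$ on $[-1,1]$. The bound $E_d\geq cd^{-s}$ is due to Bernstein, and we recall a short proof. By homogeneity, $|p(z)-2^sp(z/2)|\leq5E_d$ on $[-1,1]$. V.~Markov's inequality states that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has $i$th coefficient at most $d^i/i!$ in absolute value; see \cite{Timan}. Thus $|p_i|\leq CE_dd^i/i!$ for $i\neq s$. If $s$ is not an integer, evaluation at $1/d$ gives $d^{-s}\leq CE_d$. If it is an integer, evaluation at $\pm1/d$ bounds both $|1-p_s|d^{-s}$ and $|p_s|d^{-s}$ by $CE_d$, with the same conclusion.

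The alternation theorem provides a signed measure on $d+2$ points of $[-1,1]$, with total variation $1$, that annihilates polynomials of degree at most $d$ and integrates $z_+^s$ to $E_d$. Let $\sigma$ be its image under $z\mapsto hz$. Then
\[
\iint e^{t\theta\theta'}\,\sigma(d\theta)\sigma(d\theta')=\sum_{i>d}\frac{t^i}{i!}\left(\int\theta^i\,d\sigma\right)^2\leq\sum_{i>d}16^{-i}\leq L^{-K}.
\]
For $|\theta|\leq h$ we have $F(\theta)=s^{-1}\theta_+^s\int\varphi^s$. So \eqref{eq:sigma} holds with $\kappa\asymp(\log N)^{-s}$. Apply Lemma~\ref{lem:lower} if $x^2\geq16/N$, and \eqref{eq:parametric} otherwise. In both cases $R_{f_s}\gtrsim N^{-1}+x^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the two bounds in turn.

\medskip\noindent\underline{The lower bound:}
We remove the logarithm by replacing moment matching with random coding. Let $J=\lceil16\log(2L^K)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $J/4$ covers at most a fraction $e^{-J/8}$ of $\{-1,1\}^J$. Greedy selection therefore gives at least $e^{J/8}$ words at mutual distance greater than $J/4$. Discard one if their number is odd, and scale the rest to have norm $h$. We obtain a set $\Theta=\{\theta_1,\theta_1',\dots,\theta_r,\theta_r'\}$ with $2r\geq e^{J/8}/2$, in which distinct elements have inner product at most $h^2/2$. For signs $\epsilon_i\in\{-1,1\}$, put
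\[
\sigma=\frac1{2r}\sum_{i=1}^r\epsilon_i(\mathsf D_{\theta_i}-\mathsf D_{\theta_i'}).
\]
When the signs are independent and uniform, the double integral in \eqref{eq:sigma} has mean at most
\[
\frac{e^{tJh^2}}{2r}\leq2e^{-J/16}\leq L^{-K}.
\]
Fix signs for which the first condition in \eqref{eq:sigma} holds, and let $\epsilon(\theta)$ be the sign of $\sigma$ at $\theta$. Define
\[
f(z)=\frac{h^s}{32}\sum_{\theta\in\Theta}\epsilon(\theta)\left(1-\frac{4\|z-\theta\|^2}{h^2}\right)_+^2.
\]
Elements of $\Theta$ are at least $h$ apart, so the supports of the summands have disjoint interiors. Differentiation shows that $\|\nabla f\|\leq h^{s-1}/4$ and that $\nabla f$ is $h^{s-2}$-Lipschitz. Since $\min\{h^{s-1},h^{s-2}v\}\leq v^{s-1}$ for $v>0$, we have $f\in\mathcal F_{s,J}$. Also $f(0)=0$.

For distinct $\theta,\theta'\in\Theta$ and $w\in[0,1]$,
\[
\|w\theta-\theta'\|^2\geq h^2(w^2-w+1)\geq3h^2/4.
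\]
The segment from $0$ to $\theta$ thus meets only the summand centered at $\theta$. It follows that $F(\theta)=\epsilon(\theta)\kappa h^s$, where
\[
\kappa=\frac1{32}\int_{[0,1]^K}\left(1-4(1-\varphi(z))^2\right)_+^2dz\in(0,1)
\]
depends only on $K$. Lemma~\ref{lem:lower} and \eqref{eq:parametric} now give $R_s\gtrsim N^{-1}+\delta^{2s}/(1+q)$.

\medskip\noindent\underline{The budget of Algorithm~\ref{alg:main}:}
The number of conditioning points is $\sum_lM_l\leq2M\leq\min\{m,N\}$. One copy of $\Delta_l$ uses at most $9t_l\leq18\cdot2^l\delta^{-2}$ draws. As $l_*\leq\log_2N$, the total number of draws is at most $18\delta^{-2}M\Sigma\leq n$.

\medskip\noindent\underline{A bound on the level corrections:}
If three of five vectors lie within $v$ of $g(Y)$, the ball defining their median has radius at most $2v$ and contains one of those three. The median is then within $3v$ of $g(Y)$. By (A1) and Chebyshev's inequality, for $l\geq0$,
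\[
\Pr(\|U_l-g(Y)\|>3v\mid Y)\leq10(t_lv^2)^{-3}.
\]
Integrating this tail bound, and using Lemma~\ref{lem:proxy} for $l=-1$, gives
\begin{equation}\label{eq:U}
\E\,\Lambda(U_l-g(Y))\leq Ct_l^{-s}\qquad(l\geq-1).
\end{equation}
The assumptions on $f$ imply
\begin{equation}\label{eq:Psi}
|\Psi(u,x)-f(x)|^2\leq4\Lambda(u-x),\qquad\|G(u)-G(u')\|\leq2\min\{1,\|u-u'\|\}^{s-1}.
\end{equation}
Writing $g=g(Y)$, we decompose
\[
\Delta_l=[\Psi(U_l,g)-f(g)]-[\Psi(U_{l-1},g)-f(g)]+\langle G(U_l)-G(U_{l-1}),V_l-g\rangle.
\]
Each bracket has second moment $O(t_l^{-s})$ by \eqref{eq:U} and \eqref{eq:Psi}. Given $Y$, $U_l$ and $U_{l-1}$, the vector $V_l-g$ has mean zero and variance at most $1/t_l$. Since $\min\{1,\|x\|\}^{2s}\leq\Lambda(x)$, \eqref{eq:U} also gives
\[
\E\min\{1,\|U_l-U_{l-1}\|\}^{2s}\leq Ct_l^{-s}.
\]
By \eqref{eq:Psi} and Jensen's inequality, $\E\|G(U_l)-G(U_{l-1})\|^2\leq Ct_l^{1-s}$. Altogether,
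\begin{equation}\label{eq:Delta}
\E\Delta_l^2\leq Ct_l^{-s}\leq C\delta^{2s}2^{-sl}.
\end{equation}

\medskip\noindent\underline{A bound on the MSE:}
Put $\Phi_l=\E[\Psi(U_l,g(Y))\mid\hat g]$. Because $\Psi$ is affine in its second argument, the first term of \eqref{eq:est} has conditional mean $\Phi_{-1}$, and $\E[\Delta_l\mid\hat g]=\Phi_l-\Phi_{l-1}$. Hence $\E[\hat I\mid\hat g]=\Phi_{l_*}$. We have $2^{\gamma(l_*+1)}\geq\max\{1,M\}$ and $\gamma\leq s$. So \eqref{eq:U} and \eqref{eq:Psi} give
\[
\E(\Phi_{l_*}-I)^2\leq Ct_{l_*}^{-s}\leq\frac{C\delta^{2s}}{1+M}.
\]

Given $\hat g$, all summands in \eqref{eq:est} are independent. We have
\[
|\Psi(\hat g(Y),X)-f(\E X)|\leq\|\hat g(Y)-\E X\|+\|X-\hat g(Y)\|,
\]
and the right side has bounded second moment by Lemma~\ref{lem:proxy}. The first term of \eqref{eq:est} therefore has expected conditional variance $O(1/N)$. The other terms are present only if $M\geq1$. By \eqref{eq:Delta} they contribute at most
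\[
C\sum_{l=0}^{l_*}\frac{\delta^{2s}2^{-sl}}{M2^{-\gamma l}}\leq\frac{C\Sigma\,\delta^{2s}}{1+M}.
\]
Inserting the value of $M$, and using $\Sigma^2\delta^{2s}\leq C$ in the case $q>N$, we conclude that
\[
\E(\hat I-I)^2\leq C\left(\frac1N+\frac{\Sigma^2\delta^{2s}}{1+q}\right).
\]
Finally, $\Sigma\leq C$ if $s>1$, and $\Sigma\leq\log_2(2N)$ if $s=1$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Sampling Cost}
Suppose that a joint sample costs $1$, that starting a conditional sampler at a new point costs $c_1\geq1$, and that each conditional draw costs $c_2\geq1$. The prices may depend on the required accuracy.

\begin{corollary}\label{cor:cost}
Assume \eqref{eq:range} and $s>1$. For all sufficiently small $\varepsilon$, the least value of $N+c_1m+c_2n$ subject to $R_s(N,m,n)\leq\varepsilon^2$ is of order
\[
\min\left\{\varepsilon^{-\frac{K+2}{s}},\ \ \varepsilon^{-2}+(c_1\varepsilon^{-2})^{\frac{K+2}{K+2+2s}}+(c_2\varepsilon^{-2})^{\frac{K+2}{K+2s}}\right\},
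\]
uniformly in $c_1$ and $c_2$.
\end{corollary}

\begin{proof}
Let a budget of cost $H$ achieve the accuracy. Theorem~\ref{thm:main} gives $H\geq N\gtrsim\varepsilon^{-2}$ and $1+q\gtrsim\delta^{2s}\varepsilon^{-2}$. If $q<1$, then $H\gtrsim\varepsilon^{-(K+2)/s}$. Otherwise, since $N\leq H$,
\[
H\geq c_1m\gtrsim c_1\varepsilon^{-2}H^{-2s/(K+2)},\qquad
H\geq c_2n\gtrsim c_2\varepsilon^{-2}H^{-2(s-1)/(K+2)}.
\]
These inequalities give the second expression as a lower bound.

Conversely, the first expression is attained with $m=n=0$. For the second, let $N$ be a large constant multiple of it, and take $m=\lfloor N/c_1\rfloor$ and $n=\lfloor N/c_2\rfloor$. Then $1+q\geq\min\{N/c_1,N\delta^2/c_2\}$. Hence $R_s\lesssim(1+c_1\delta^{2s}+c_2\delta^{2s-2})/N$, which gives the required accuracy.
\end{proof}

In the model of \cite{HG}, where $s=2$, and for $K\geq3$, the cost therefore remains $O(\varepsilon^{-2})$ if and only if $c_1=O(\varepsilon^{-8/(K+2)})$ and $c_2=O(\varepsilon^{-4/(K+2)})$. At fixed prices, conditional sampling need only take a vanishing share of the total.

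\subsection{Value of Information}
Let $X$ be the vector of net benefits and $f(x)=\max_jx_j$, so that EVSI equals $I-f(\E X)$. The subtracted term is estimated by $f(\bar X)$ with MSE at most $(1+K)/N$. Estimating EVSI and estimating $I$ at the Monte Carlo rate are thus equivalent. Two options with net benefits $0$ and $X\in\R$ give the outer function $f_1$.

For $K\geq2$ and problems satisfying (A1) and (A2), Theorem~\ref{thm:main} shows that MSE $O(1/N)$ is attainable with
\[
m\asymp N^{K/(K+2)}(\log N)^2,\qquad n\asymp N(\log N)^2,
\]
for any number of options. By Theorem~\ref{thm:scalar}, attaining it uniformly requires, already for two options,
\[
m\gtrsim N^{K/(K+2)}(\log N)^{-2},\qquad n\gtrsim N(\log N)^{-2}.
\]
So the kink of the maximum changes what joint samples can buy. In the worst case they no longer give a polynomial saving in posterior draws. They do reduce the number of distinct posterior computations, from the order $N$ used by standard multilevel estimators to about $N^{K/(K+2)}$, and no method can manage with polynomially fewer.

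\section{Concluding Remarks}

We determined the minimax MSE for nested expectations in the model of Hironaka and Goda as a function of the numbers of joint samples, conditioning points and conditional draws. In the range \eqref{eq:range}, the result is exact up to constants for $s>1$ when the inner dimension is unrestricted. For $s=1$, or for a fixed inner dimension, it is exact up to logarithmic factors. It shows that some conditional sampling is necessary to remove the curse of dimensionality from this model, and it gives the amount.

The remaining logarithms are not determined here. The results of \cite{HJM} suggest that polynomial approximation can improve the upper bound when $J$ is fixed. It would also be useful to have a fast version of Algorithm~\ref{alg:proxy} for unknown $\T$, to allow biased conditional samplers, and to find the trade-off for EVSI under the margin conditions of \cite{GG}, where choosing the conditioning points adaptively may help.

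\begin{thebibliography}{99}\small
\bibitem{BHU} D.~Belomestny, S.~H\"afner and M.~Urusov. Regression-based complexity reduction of the nested Monte Carlo methods. arXiv:1611.06344.
\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.
\bibitem{CaiLow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{Chen} Z.~Chen. MiniMMD: Minimization of MMD for sampling, inference and integration. arXiv:2610.38122.
\bibitem{CNB} Z.~Chen, M.~Naslidnyk and F.-X. Briol. Nested expectations with kernel quadrature. arXiv:2502.18284.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.}, 24, 2015.
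\bibitem{GG} M.~B. Giles and T.~Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. \emph{Stat. Comput.}, 29, 2019.
\bibitem{HJM} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, 177, 2020.
\bibitem{Heath} A.~Heath, I.~Manolopoulou and G.~Baio. Efficient Monte Carlo estimation of the expected value of sample information using moment matching. \emph{Med. Decis. Making}, 38, 2018.
\bibitem{HGGT} T.~Hironaka, M.~B. Giles, T.~Goda and H.~Thom. Multilevel Monte Carlo estimation of the expected value of sample information. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8, 2020.
\bibitem{HG0} T.~Hironaka and T.~Goda. An efficient estimation of nested expectations without conditional sampling. \emph{J. Comput. Appl. Math.}, 421, 2023.
\bibitem{HG} T.~Hironaka and T.~Goda. Estimating nested expectations without inner conditional sampling and application to value of information analysis. arXiv:2306.04363.
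\bibitem{Hong} L.~J. Hong, S.~Juneja and G.~Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Oper. Res.}, 65, 2017.
\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{Proc. SODA}, 2021.
\bibitem{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
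\bibitem{Strong} M.~Strong, J.~E. Oakley, A.~Brennan and P.~Breeze. Estimating the expected value of sample information using the probabilistic sensitivity analysis sample. \emph{Med. Decis. Making}, 35, 2015.
\bibitem{Timan} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
\bibitem{WWZ} W.~Wang, Y.~Wang and X.~Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Sci.}, 70, 2024.
\bibitem{WBHJT} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{Proc. NeurIPS}, 2022.
\end{thebibliography}

\end{document}
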